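# Optimal estimation of the degrees of freedom of k-th largest norm shrinkage under non-normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Under normal errors, the degrees of freedom of the $k$-th largest norm (KAN) estimate have an unbiased estimator. We study how accurately the covariance degrees of freedom of (group) KAN fits can be estimated, in the worst case over designs with $n$ rows, when the errors are i.i.d. from a known law with finite variance. We give a lower bound on the root mean squared error that is explicit in the characteristic function and holds for every such law. It is attained up to a factor $n^{o(1)}$ if the law satisfies a Poincaré inequality and its characteristic function decays faster than every power. For normal and Laplace errors, an unbiased estimator attains the optimal order $n^{1/2}$. For a sum of $m$ i.i.d. uniform errors, the optimal order is exactly $n^{1/2+1/(2m)}$. For lattice errors it is at least $n^{3/4}$. This order is exact if the support is finite and the characteristic function has no real zero.

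**Keywords** Degrees of freedom | k-th largest norm | Minimax rate | Unbiased risk estimation | Zero-bias transform

## 1 Introduction

Let the responses follow the linear model

$$y=\mu+\varepsilon,\qquad \mu=X\beta, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $p$ may exceed $n$. The errors $\varepsilon_i$ are i.i.d. from a known law $F$ with mean zero, variance $\sigma^2\in(0,\infty)$ and characteristic function $\varphi$. We do not center or standardize the data.

Divide the covariates into $G$ disjoint groups of sizes $p_g$, and choose $1\le k_g\le p_g$ and $s>0$. The group KAN estimate $\hat\beta$ of Gao (2016) minimizes $\|y-X\beta\|_2^2$ over

$$B=\Big\{\beta:\ \sum_{g=1}^G\|\beta_g\|_{(k_g)}\le s\Big\}, \tag{2}$$

where $\|\cdot\|_{(k)}$ is the sum of the $k$ largest absolute entries. KAN is the case $G=1$, and it becomes the LASSO when $k=p$. The fit $\hat\mu=X\hat\beta$ has degrees of freedom

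$$\mathrm{df}=\sigma^{-2}\sum_{i=1}^n\mathrm{cov}(y_i,\hat\mu_i). \tag{3}$$

This is the quantity needed in AIC, since $E\|\hat\mu-\mu\|_2^2=E\|y-\hat\mu\|_2^2-n\sigma^2+2\sigma^2\mathrm{df}$ (Efron 2004). For normal errors, (3) equals the sensitivity of Ye (1998), which Gao takes as the definition.

Theorem 2 of Gao (2016) proposes an unbiased estimator of the degrees of freedom of KAN for $p<n$, following Kato (2009). For normal errors, the restriction on the design can be removed using Tibshirani and Taylor (2012), Chen et al. (2020) or Minami (2020). Bellec and Zhang (2021) bounded the variance of the resulting estimator.

Outside the normal model, Averkamp and Houdré (2006) constructed unbiased risk estimates for infinitely divisible and related laws, and Raphan and Simoncelli (2011) derived such estimates by Fourier division. Fathi et al. (2022) bounded the bias incurred by keeping the normal formula. These works do not determine the best possible accuracy for a given error law.

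In this paper, we study that accuracy through

$$R_n=\sup_{\text{designs}}\ \inf_{T}\ \sup_{\beta}\ \big\{E(T(y)-\mathrm{df})^2\big\}^{1/2}. \tag{4}$$

A design consists of a matrix $X$ with $n$ rows, the groups, the $k_g$ and $s$. The estimator $T$ may depend on the design and on $F$. Our main result compares $R_n$ with

$$\Lambda_n=\sqrt n\ \sup_{t\ne0}\ \frac{|\varphi'(t)|}{\sigma^2|t|\,\big(|\varphi(t)|+n^{-1/2}\big)}. \tag{5}$$

We prove $R_n\ge c\Lambda_n$ for every $F$. We prove $R_n\le\Lambda_n n^{o(1)}$ when $F$ satisfies a Poincaré inequality and $\varphi$ decays faster than every power. We also find the exact order for sums of i.i.d. uniform errors. Lattice errors have a further obstruction, of order $n^{3/4}$, which $\Lambda_n$ does not detect.

Section 2 describes the local structure of the fit, and Section 3 states the results. Sections 4 and 5 cover computation and examples, and Section 6 lists open questions. All proofs are in the Appendix. Throughout, $n\ge2$, and $c,C$ denote positive constants that depend only on $F$.

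## 2 The k-th largest norm fit

The fit is the Euclidean projection $\hat\mu=\Pi(y)$ onto the polytope $K=XB$. Thus $\Pi$ is bounded and 1-Lipschitz. Let $H(y)$ be the orthogonal projector onto the direction space of the face of $K$ that contains $\Pi(y)$ in its relative interior.

To describe $H(y)$, let $t_g$ be the $k_g$-th largest absolute entry of $\hat\beta_g$, and let $\mathcal T_g=\{j\in\text{group }g:|\hat\beta_j|=t_g\}$. Call group $g$ *sparse* if $t_g=0$. Call it *tied* if $t_g>0$ and more than $k_g$ of its entries have absolute value at least $t_g$. Let $\zeta$ contain the signs of $k_g$ entries of largest magnitude in each group, and zeros elsewhere.

If the constraint in (2) is inactive, put $L(\hat\beta)=\mathbb R^p$. Otherwise, let $L(\hat\beta)$ consist of the vectors $v$ such that

- $\zeta'v=0$;
- $v_j=0$ on $\mathcal T_g$ for each sparse group;
- $\mathrm{sgn}(\hat\beta_j)v_j$ is constant on $\mathcal T_g$ for each tied group.

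**Lemma 1** *For every design:*

*(i) With the other coordinates fixed, $\Pi_i(y)$ is a continuous piecewise affine function of $y_i$. Its slope is $H_{ii}(y)$ except at finitely many points.*

*(ii) If $\hat\beta$ lies in the relative interior of the solution set, then $H(y)$ projects onto $XL(\hat\beta)$.*

This is the familiar face formula from the works cited above, written out for group KAN. We need part (i) on every line, because the errors may be discrete.

**Remark 1** If $X$ has full column rank and the constraint is active, then $\operatorname{tr}H=\sum_gd_g-1$. Here $d_g$ is the number of nonzero entries for a sparse group, $p_g-|\mathcal T_g|+1$ for a tied group, and $p_g$ otherwise.

This corrects Gao's formula, which subtracts the number of index sets attaining the norm. Take $X=I_4$, $k=2$ and normal errors. That formula is almost surely at most $\operatorname{tr}H$. It gives $-2$ instead of $0$ when all four fitted magnitudes coincide, an event of positive probability.

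## 3 The degrees of freedom

### 3.1 Unbiased and nearly unbiased estimators

The zero-bias law $F^*$ has density $u\mapsto\sigma^{-2}E[\varepsilon_1 1\{\varepsilon_1>u\}]$. For Lipschitz $g$ it satisfies

$$E[\varepsilon_1g(\varepsilon_1)]=\sigma^2\int g'\,dF^* \tag{6}$$

(Goldstein and Reinert 1997). Its characteristic function is $\varphi^*(t)=-\varphi'(t)/(\sigma^2t)$.

For a finite signed measure $\nu$ with total variation norm $\|\nu\|$, define

$$D_\nu(y)=\sum_{i=1}^n\int H_{ii}(y+ue_i)\,\nu(du). \tag{7}$$

We identify a density with its measure, and write $V(f)$ for the total variation of a function $f$. Some of our upper bounds use the following Poincaré condition.

**(P)** $F$ has a density, and $\mathrm{Var}\,g(\varepsilon_1)\le C_P\,Eg'(\varepsilon_1)^2$ for all locally Lipschitz $g$.

Condition (P) holds for log-concave densities (Bobkov 1999) and for a normal variable plus an independent bounded one (Bardet et al. 2018). It implies $Ee^{a|\varepsilon_1|}<\infty$ for some $a>0$ (Gromov and Milman 1983).

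**Theorem 1** *For every design and every $\beta$:*

*(i) $|ED_\nu-\mathrm{df}|\le n\|F*\nu-F^*\|$. In particular, $D_\nu$ is unbiased if $F*\nu=F^*$.*

*(ii) If (P) holds and $\nu$ has an integrable density of bounded variation, then*

$$\{E(D_\nu-\mathrm{df})^2\}^{1/2}\le n\|F*\nu-F^*\|+\sqrt{C_Pn}\,\{V(\nu)+4/\sigma\}.$$

For infinitely divisible $F$, Kolmogorov's formula reads $\log\varphi(t)=\sigma^2E\{(e^{itY}-1-itY)/Y^2\}$ for some random variable $Y$. Differentiation shows that the law of $UY$, with $U$ independent and uniform on $[0,1]$, solves $F*\nu=F^*$. In this case (i) is the identity of Averkamp and Houdré (2006), applied to each coordinate.

Normal errors give $\nu=\delta_0$ and $D_\nu=\operatorname{tr}H$, while Laplace errors give $\nu=F$. Part (ii) controls the dependence among the $n$ terms of (7), whatever the design.

### 3.2 Optimal accuracy

Under (P), let $b_n$ be the smallest $b\ge1$ such that

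$$\int_{|t|>b}\big(|\varphi^*(t)|^2+|\varphi^{*\prime}(t)|^2\big)\,dt\le 1/n .$$

Since $\varphi'$ and $\varphi''$ are bounded, the integrand is $O(t^{-2})$, so $b_n\le Cn$. Smoother laws have smaller $b_n$. Letting $t\to0$ in (5) shows that $\Lambda_n\ge\sqrt n/2$.

**Theorem 2**

*(i) For every $F$, $R_n\ge c\Lambda_n$. This remains true if the designs in (4) are restricted to $G=1$ and any one fixed $k$.*

*(ii) Under (P), there is a measure $\nu$, depending only on $F$ and $n$, such that for every design and every $\beta$,*

$$\{E(D_\nu-\mathrm{df})^2\}^{1/2}\le C\Lambda_n\,b_n^2(\log n)^2 .$$

**Corollary 1**

*(i) If (P) holds and $\varphi(t)=O(|t|^{-r})$ for every $r$, then $R_n=\Lambda_nn^{o(1)}$.*

*(ii) If $\varepsilon_1$ is the sum of a nondegenerate normal variable and an independent bounded variable, then $c\Lambda_n\le R_n\le C\Lambda_n(\log n)^3$.*

*(iii) For normal and Laplace errors, $R_n\asymp\sqrt n$, and the unbiased estimator $D_\nu$ attains this order.*

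For the following family, which includes nonsmooth densities, we obtain the exact order.

**Theorem 3** *Let $\varepsilon_1=a(U_1+\dots+U_m)+W$, where $a>0$, $m\ge1$, the summands are independent, and the $U_j$ are uniform on $[-1/2,1/2]$. Suppose that $W=0$, or that $W$ is centered, log-concave and infinitely divisible. Then*

$$R_n\asymp n^{1/2+1/(2m)},$$

*and this order is attained by an estimator of the form (7).*

The order of the zeros of $\varphi$ also affects rates in density deconvolution (Hall and Meister 2007; Belomestny and Goldenshluger 2021). Here there is only one observation for each unknown mean, and the target is generally not a sum of functions of single means.

### 3.3 Lattice errors

Suppose that $F$ has finite support in a lattice and that $\varphi$ has no real zero. Then $1/\varphi$ is the Fourier transform of a finite signed measure, so $F*\nu=F^*$ has a solution. An unbiased estimator therefore exists, and $\Lambda_n\asymp\sqrt n$. Nevertheless, no estimator attains the order $\sqrt n$ for all designs.

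**Theorem 4** *Let $F$ be supported on a lattice $x_0+\ell\mathbb Z$.*

*(i) $R_n\ge cn^{3/4}$, even if (4) is restricted to the LASSO case $G=1$, $k=p$.*

*(ii) If the support is finite and $\varphi$ has no real zero, then $R_n\asymp n^{3/4}$. This order is attained by averaging the unbiased estimator over random perturbations that change about $\sqrt n$ responses.*

## 4 Computation

If $\nu$ has an integrable density of bounded variation, also denoted by $\nu$, integration by parts gives

$$D_\nu(y)=-\sum_{i=1}^n\int\Pi_i(y+ue_i)\,d\nu(u), \tag{8}$$

where the integral is a Stieltjes integral of the density. This form uses only fitted values, so ties need not be detected numerically. For standard Laplace errors it becomes $\sum_iE_U\{\mathrm{sgn}(U)\Pi_i(y+Ue_i)\}$, with $U$ standard Laplace. The measures used in Theorems 2 and 3 are constructed explicitly in the Appendix.

## 5 Examples

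**Example 1** Take standard Laplace errors, $X=I_n$, $k=1$ and $\beta=0$. Then $E\operatorname{tr}H=nF([-s,s])$, whereas $\mathrm{df}=n(F*F)([-s,s])$. The ratio tends to 2 as $s\to0$. Thus the normal formula can have a bias of order $n$, while $D_F$ is unbiased with error $O(\sqrt n)$.

**Example 2** By Theorem 3, $R_n\asymp n^{3/4}$ for symmetric triangular errors. For uniform errors, with or without an independent normal component, $R_n\asymp n$.

**Example 3** Let the errors be centered Binomial$(m,\pi)$ with $0<\pi<1$ and $\pi\ne1/2$. Theorem 4 gives $R_n\asymp n^{3/4}$.

Now add an independent normal variable. For the binomial characteristic function $\varphi_0$, the quantity $|\varphi_0|$ is bounded below, so $\Lambda_n\asymp\sqrt n$. By Corollary 1(ii), $R_n$ is of order $\sqrt n$ up to a factor $(\log n)^3$.

## 6 Discussion

We have determined, exactly or up to small factors, how accurately the degrees of freedom of (group) KAN can be estimated for the error laws in Corollary 1 and Theorems 3 and 4(ii). The lower bounds concern the worst design. They use large $p$ and coefficients far outside $B$, and a particular design may allow better accuracy.

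We have not determined the rate for general densities whose characteristic functions decay polynomially, or for general lattice laws. We do not know whether a logarithmic factor is needed in Corollary 1(ii). The case of unknown $F$ is also left open.

## Appendix

### Proof of Lemma 1

For each face $\Phi$ of $K$, consider the set of $y$ with $\Pi(y)\in\operatorname{relint}\Phi$. It is the sum of $\operatorname{relint}\Phi$ and the normal cone of $\Phi$, hence convex. On this set, $\Pi$ is the projection onto the affine hull of $\Phi$. These finitely many sets partition $\mathbb R^n$, and a line meets each of them in an interval. This proves (i).

Let $\Phi$ be the face for $\Pi(y)$. Then $\Psi=B\cap X^{-1}\Phi$ is a face of $B$, and $X\Psi=\Phi$. Linear maps preserve relative interiors, so the solution set meets $\operatorname{relint}\Psi$. Its relative interior is therefore contained in $\operatorname{relint}\Psi$ (Rockafellar 1970, Theorems 6.5 and 6.6). It remains to identify the direction space of $\Psi$.

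The set $B$ is defined by the inequalities $a'\beta\le s$, where $a$ has exactly $k_g$ entries $\pm1$ in group $g$ and zeros elsewhere. The direction space is the orthogonal complement of the vectors $a$ that are active at $\hat\beta$. When the constraint is active, their differences span the following vectors, with $j,l\in\mathcal T_g$: $e_j$ for sparse groups, and $\mathrm{sgn}(\hat\beta_j)e_j-\mathrm{sgn}(\hat\beta_l)e_l$ for tied groups. Modulo this span, every active vector equals $\zeta$. This proves (ii). The differences annihilate $\hat\beta$ but $\zeta$ does not, which gives the dimension in Remark 1. □

### Proof of Theorem 1

Let $E_i$ denote integration over $\varepsilon_i$, and put $Q_i=I-E_i$. The next lemma is a product-space counterpart of the second-order Stein bound of Bellec and Zhang (2021).

**Lemma 2** *For square-integrable $A_1,\dots,A_n$,*

$$E\Big(\sum_iQ_iA_i\Big)^2\le\sum_{i,j}E(Q_jA_i)^2 .$$

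*Proof* The $Q_i$ are commuting orthogonal projections. Hence

$$E[Q_iA_i\,Q_jA_j]=E[Q_iQ_jA_i\,Q_iQ_jA_j]\le\tfrac12E(Q_jA_i)^2+\tfrac12E(Q_iA_j)^2 .$$

Now sum over $i$ and $j$. □

Put $f=\Pi(y)-\Pi(\mu)$, so that $\|f\|_2\le\|\varepsilon\|_2$, and define

$$A_i=\int H_{ii}(y+ue_i)\,\nu(du),\qquad S_i=\sigma^{-2}\varepsilon_if_i .$$

Then $E\sum_iS_i=\mathrm{df}$. Let $h_i(u)$ be $H_{ii}$ evaluated with $y_i$ replaced by $\mu_i+u$. By Lemma 1(i), (6) and Fubini's theorem,

$$E_iS_i=\int h_i\,dF^*,\qquad E_iA_i=\int h_i\,d(F*\nu).$$

Since $0\le h_i\le1$, we obtain $0\le\mathrm{df}\le n$ and $|E_i(A_i-S_i)|\le\|F*\nu-F^*\|$. This proves (i).

For (ii), use the identity

$$\sum_iA_i-E\sum_iS_i=\sum_iQ_iA_i-\sum_iQ_iS_i+\Big(\sum_iS_i-E\sum_iS_i\Big)+\sum_iE_i(A_i-S_i). \tag{9}$$

The last term is at most $n\|F*\nu-F^*\|$ in absolute value. The Efron–Stein inequality and (P) give, for locally Lipschitz $g$,

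$$\mathrm{Var}\,g(\varepsilon)\le\sum_jE(Q_jg)^2\le C_PE\|\nabla g\|_2^2 .$$

By the integration by parts leading to (8), each $A_i$ is $V(\nu)$-Lipschitz. Also,

$$\sum_i\|\nabla S_i\|_2^2\le4\sigma^{-4}\|\varepsilon\|_2^2,\qquad \Big\|\nabla\sum_iS_i\Big\|_2^2\le4\sigma^{-4}\|\varepsilon\|_2^2 .$$

With Lemma 2, the first three terms of (9) have $L^2$ norms at most $\sqrt{C_Pn}$ times $V(\nu)$, $2/\sigma$ and $2/\sigma$, respectively. □

### Proof of Theorem 2(i)

Put $N=n-1$. For a design of rank $n$, write the points of $K$ as $(u,w)\in\mathbb R^N\times\mathbb R$. Let $g_K(z)$ be the $u$-component of a minimizer of

$$\tfrac12\|z-u\|_2^2+w\quad\text{over }K .$$

This component is unique by strict convexity in $u$. Define

$$\Theta_K(x)=\sigma^{-2}E\{\varepsilon'g_K(x+\varepsilon)\},$$

where $x$ and $\varepsilon$ now have $N$ coordinates. Given a prior on $x$, put $z=x+\varepsilon$ and $r(\Theta)^2=E\,\mathrm{Var}\{\Theta(x)\mid z\}$.

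**Lemma 3** *The map $g_K$ is 1-Lipschitz. For any prior, $R_n\ge r(\Theta)$ whenever $\Theta$ is an almost sure limit of functions $\Theta_K$. Only designs with the same groups and $k_g$ as those defining the sets $K$ are needed.*

*Proof* Multiply the last row of $X$ by $-1/M$, and take $\mu=(x,M)$. This mean has the form (1), since the rank is $n$. Half the residual sum of squares is

$$\tfrac12\|z-u\|_2^2+\tfrac12(M+\varepsilon_n+w/M)^2=\tfrac12\|z-u\|_2^2+w+\tfrac12(M+\varepsilon_n)^2+o(1)$$

as $M\to\infty$, uniformly on $K$. So the fit converges boundedly to $(g_K(z),0)$. It follows that $g_K$ is 1-Lipschitz and that $\mathrm{df}\to\Theta_K(x)$.

The response $y_n$ is independent of $(x,z)$, so comparison with the Bayes risk gives $R_n\ge r(\mathrm{df})$. The seminorm $r$ is continuous in $L^2$ of the prior, and all the functions involved lie in $[0,n]$. Bounded convergence completes the proof. □

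*A family of designs.* Let $J=\bigcup_{j=1}^q[a_j,a_j+2\ell]$, where $q\ge2$ and $a_{j+1}>a_j+2\ell$. Put $u_j=\ell(2j-q)$ and $c_j=a_j-u_{j-1}$, so that the $c_j$ are strictly increasing.

Take $G=1$ and $s=1$. As columns of $X$, take $k$ copies of each vector $\ell(e_i,c_j)$, for $i\le N$ and $j\le q$. This matrix has rank $n$. A sum of $k$ coefficients has absolute value at most $\|\beta\|_{(k)}$, and every vector with entries in $[-1/k,1/k]$ belongs to $B$. Hence

$$K=\Big\{\sum_{i,j}v_{ij}\,\ell(e_i,c_j):\ |v_{ij}|\le1\Big\}.$$

The minimization defining $g_K$ separates over $i$. Writing $g_i$ for the $i$-th coordinate of $g_K(z)$, the optimality conditions are $v_{ij}=1$ if $z_i-g_i>c_j$, and $v_{ij}=-1$ if $z_i-g_i<c_j$. They are satisfied by

$$g_i=-q\ell+|J\cap(-\infty,z_i]| .$$

By (6), $\Theta_K(x)=\sum_{i\le N}F^*(J-x_i)$.

Fix $t>0$, and let $J$ increase to $\{u:\cos(tu-\psi)\ge0\}$, where $\psi=\arg\varphi^*(t)$. Lemma 3 then applies to $\Theta(x)=\sum_i\theta(x_i)$, where

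$$\theta(x)=\sum_{j\in\mathbb Z}\theta_je^{ijtx}\in[0,1],\qquad\theta_1=|\varphi^*(t)|/\pi .$$

*A bound of order $\sqrt n$.* Under the prior $P_0$, let the $x_i$ be i.i.d. uniform on $[0,2\pi L/t]$, with $L$ an integer. Then $z_i$ is uniform modulo $2\pi/t$. Given $z_i$, the error $\varepsilon_i$ has law $F$ conditioned on $z_i-\varepsilon_i\in[0,2\pi L/t]$. As $L\to\infty$, this law tends to $F$ in total variation, in probability. Parseval's identity therefore gives

$$r(\Theta)^2\to N\sum_j|\theta_j|^2\{1-|\varphi(jt)|^2\}\ge\frac{2N}{\pi^2}|\varphi^*(t)|^2\{1-|\varphi(t)|^2\}.$$

A small fixed $t$ yields $R_n\ge c\sqrt n$.

*Two priors.* We use the mean-shift argument of Cai and Low (2011). Fix any $t>0$, and put $\delta=n^{-1/2}$ and $a=\delta/(\delta+|\varphi(t)|)$. Let $P_1$ have density $\prod_i(1+a\cos tx_i)$ with respect to $P_0$. Then

$$E_{P_1}\Theta-E_{P_0}\Theta=Na|\varphi^*(t)|/\pi,\qquad\mathrm{Var}_{P_0}\Theta\le N/4 .$$

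The likelihood ratio of $z_i$ is $1+aE_{P_0}(\cos tx_i\mid z_i)$. Its second moment tends to $1+a^2|\varphi(t)|^2/2\le1+1/(2n)$. For large $L$, the $\chi^2$ divergence between the two laws of $z$ is thus at most 1.

Let $T$ be the Bayes estimator of $\Theta$ under $(P_0+P_1)/2$. By Lemma 3, its root mean squared error is at most $\sqrt2R_n$ under each prior. The Cauchy–Schwarz inequality gives

$$|E_{P_1}T-E_{P_0}T|\le(\mathrm{Var}_{P_0}T)^{1/2}\le\sqrt2R_n+\sqrt N/2 .$$

Therefore $Na|\varphi^*(t)|/\pi\le3\sqrt2R_n+\sqrt N/2$. Taking the supremum over $t$ and using $N\ge n/2$, we get

$$\Lambda_n/(2\pi)\le3\sqrt2R_n+\sqrt n/2 .$$

Together with $R_n\ge c\sqrt n$, this proves the claim. □

### Proof of Theorem 2(ii)

Write $\hat\nu(t)=\int e^{itu}\nu(du)$, and let $\|f\|_A$ be the $L^1$ norm of the inverse Fourier transform of $f$. By Cauchy–Schwarz and Plancherel,

$$\|f\|_A\le C(\|f\|_{L^2}+\|f'\|_{L^2}). \tag{10}$$

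If $f\in C^1$ vanishes outside $[-2b,2b]$, with $b\ge1$, then for every $\rho\ge1$,

$$\|f\|_A\le C\big\{V(f)(1+\log(b\rho))+\rho^{-1/2}\|f'\|_{L^2}\big\}. \tag{11}$$

To see (11), bound the inverse transform by $CbV(f)$ on $|u|\le1/b$, and by $CV(f)/|u|$ on $1/b<|u|\le\rho$. On $|u|>\rho$, use Cauchy–Schwarz and Plancherel.

We regularize $\varphi^*/\varphi$ by a ridge term, as in deconvolution (Hall and Meister 2007). We first replace both functions by polynomials. The variation of the resulting rational function is then bounded through its degree, a device used by LeVeque and Trefethen (1984).

Put $b=b_n$, $I=[-2b,2b]$, $\delta=n^{-1/2}$ and $h=\Lambda_n/\sqrt n\ge1/2$. By (5),

$$|\varphi^*|\le h(|\varphi|+\delta).$$

Both $F$ and $F^*$ have an exponential moment. Let $L=C_1\log n$ and $d=\lceil15bL\rceil$. Let $P$ and $P^*$ be the Taylor polynomials of degree $d$ of

$$\int_{|u|\le L}e^{itu}\,dF(u)\quad\text{and}\quad\int_{|u|\le L}e^{itu}\,dF^*(u).$$

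For large $C_1$, the functions $\varphi-P$ and $\varphi^*-P^*$ and their first derivatives are at most $n^{-3}$ in modulus on $I$. Indeed, truncation costs at most $Ce^{-cL}$, and the Taylor remainders are at most $(1+L)(2bL)^d/d!\le(1+L)e^{-d}$. In particular, $|P^*|\le4h(|P|+\delta)$ on $I$.

Define

$$M_1=\frac{P^*\overline P}{|P|^2+\delta^2},\qquad M_0=\frac{\delta^2P^*}{|P|^2+\delta^2},$$

so that $PM_1+M_0=P^*$. On $I$ we have

$$|M_1|\le6h,\qquad|M_0|\le6h\delta,\qquad|M_0'|+|M_1'|\le Cn .$$

The real and imaginary parts of $M_0$ and $M_1$ are ratios of polynomials of degree at most $2d$, without real poles. Each has at most $4d+1$ intervals of monotonicity. The variations of $M_1$ and $M_0$ on $I$ are therefore at most $Cdh$ and $Cdh\delta$.

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\chi_b(t)=\chi(t/b)$ and define $\nu$ by $\hat\nu=\chi_bM_1$. It is real because $M_1(-t)=\overline{M_1(t)}$, and integrable by (10). Since $b\le Cn$, inequality (11) with $\rho=n^6$ gives

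$$V(\nu)=\|t\chi_bM_1\|_A\le Cbdh\log n,\qquad\|\chi_bM_0\|_A\le Cdh\delta\log n .$$

Next,

$$\varphi^*-\varphi\hat\nu=(1-\chi_b)\varphi^*+\chi_b(\varphi^*-P^*)+\chi_b(P-\varphi)M_1+\chi_bM_0 .$$

By (10), each of the first three terms has $A$-norm at most $C\delta$. The first bound uses the definition of $b_n$, and the other two use the approximation error $n^{-3}$. Hence $\|F*\nu-F^*\|\le Cdh\delta\log n$.

Theorem 1(ii) now bounds the root mean squared error by $C\sqrt n\,hbd\log n\le C\Lambda_nb^2(\log n)^2$. □

### Proof of Corollary 1

Under (P), $\varphi'''$ is bounded. The Landau–Kolmogorov inequality on a half-line then gives

$$\sup_{|t|\ge b}(|\varphi'|+|\varphi''|)\le C\sup_{|t|\ge b}|\varphi|^{1/3}.$$

The integral defining $b_n$ is thus at most $C\sup_{|t|\ge b}|\varphi|^{2/3}$. So $b_n=n^{o(1)}$ in case (i), and $b_n\le C\sqrt{\log n}$ in case (ii). Theorem 2 gives both claims.

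In (iii), the lower bound is Theorem 2(i). For Laplace errors, apply Theorem 1(ii) with $\nu=F$. For normal errors, Theorem 2.2 of Bellec and Zhang (2021) gives

$$\mathrm{Var}(\operatorname{tr}H)\le E\operatorname{tr}H^2+E\|H\varepsilon\|_2^2/\sigma^2\le2n .$$

□

### Proof of Theorem 3

Rescaling $y$ and $s$ leaves $R_n$ unchanged, so take $a=1$. The law $F$ is log-concave. Hence (P) holds and $\varphi$ is analytic near the real line.

An infinitely divisible characteristic function has no real zero, so $\varphi$ has a zero of order exactly $m$ at $2\pi$. At $t=2\pi+n^{-1/(2m)}$ we have $|\varphi(t)|\asymp n^{-1/2}$ and $|\varphi'(t)|\asymp n^{-1/2+1/(2m)}$ for large $n$. Theorem 2(i) gives the lower bound.

For the upper bound, let $F_m$ be the law of $U_1+\dots+U_m$. Then $F_m^*=F_{m-1}*F_1^*$, and $F_1^*$ has density $6(1/4-u^2)_+$. Let

$$\omega(u)=6(1-2\{u\}),\qquad\nu_\infty=\omega1_{[0,\infty)},$$

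where $\{u\}$ is the fractional part. The primitive of $\nu_\infty$ is $6\{u\}(1-\{u\})1_{[0,\infty)}(u)$. Thus $F_1*\nu_\infty=F_1^*$, and so $F_m*\nu_\infty=F_m^*$.

Choose a smooth function $\gamma$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $0<\eta\le1$, put

$$\nu_\eta(u)=\nu_\infty(u)-\omega(u)\gamma(\eta u).$$

This function has compact support, and $V(\nu_\eta)\le C/\eta$.

The Fourier series of $\omega$ contains only the frequencies $2\pi j$ with $j\ne0$. At these points the characteristic function of $F_m$ vanishes to order $m$. Since the series converges in $L^2_{\rm loc}$ and $F_m$ has a bounded, compactly supported density, $F_m*(\omega q)=0$ for every polynomial $q$ of degree less than $m$.

Taylor expansion of $\gamma(\eta\,\cdot)$ about the point of evaluation now shows that $|F_m*\{\omega\gamma(\eta\,\cdot)\}|\le C\eta^m$. This convolution vanishes at distance more than $m/2$ from $[1/\eta,2/\eta]$. Therefore

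$$\|F_m*\nu_\eta-F_m^*\|\le C\eta^{m-1}.$$

If $W=0$, take $\nu=\nu_\eta$. Otherwise, let $F_W$ be the law of $W$, and let $\nu_W$ be the probability measure from Sect. 3.1 with $F_W*\nu_W=F_W^*$. The product rule for $\varphi'$ gives

$$F^*=\lambda F_m^**F_W+(1-\lambda)F*\nu_W,\qquad\lambda=m/(12\sigma^2).$$

Let $\kappa$ be a smooth, compactly supported kernel with integral 1 and vanishing moments of orders $1,\dots,m-1$. Put $\kappa_\eta(u)=\kappa(u/\eta)/\eta$. The $m$-th distributional derivative of the density of $F_m$ is a finite measure, so $\|F_m*\kappa_\eta-F_m\|\le C\eta^m$. Take

$$\nu=\lambda\nu_\eta+(1-\lambda)\nu_W*\kappa_\eta .$$

In both cases, $\|F*\nu-F^*\|\le C\eta^{m-1}$ and $V(\nu)\le C/\eta$. Theorem 1(ii) gives the bound $C(n\eta^{m-1}+\sqrt n/\eta)$. Choose $\eta=n^{-1/(2m)}$. □

### Proof of Theorem 4(i)

Rescale so that $\ell=1$. Put $N=n-1$ and $m=\lfloor N/2\rfloor$. For $z\in\mathbb Z^N$, define

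$$\psi(z)=n^{-1/4}\sin\Big(n^{-1/2}\sum_{i\le m}z_i\Big),\qquad f_i(z)=\psi(z)\,1\{i>m,\ z_i+x_0>0\},$$

and let $g(z)=z/2+f(z)/30$.

For lattice points $z,\tilde z$, put $\Delta=z-\tilde z$. The key fact is that $\|\Delta\|_1\le\|\Delta\|_2^2$. It gives

$$|\psi(z)-\psi(\tilde z)|\le n^{-1/4}\min(2,\,n^{-1/2}\|\Delta\|_1)\le\sqrt{2/n}\,\|\Delta\|_2 .$$

Consequently, $\|f(z)-f(\tilde z)\|_2\le3\|\Delta\|_2$ and $|f(\tilde z)'\Delta|\le\|\Delta\|_2^2$.

We realize $g$ through a LASSO fit, using the interpolation inequality for smooth convex functions (Taylor et al. 2017). Put

$$w_z=z'g(z)-\tfrac12\|g(z)\|_2^2-\tfrac14\|z\|_2^2 .$$

Direct expansion gives

$$
\begin{aligned}
&w_{\tilde z}-w_z-\{z-g(z)\}'\{g(\tilde z)-g(z)\}\\
&\quad=\tfrac14\|\Delta\|_2^2-\tfrac1{30}f(\tilde z)'\Delta-\tfrac12\|g(z)-g(\tilde z)\|_2^2\\
&\quad\ge\big(\tfrac14-\tfrac1{30}-\tfrac9{50}\big)\|\Delta\|_2^2\ \ge\ 0 .
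\end{aligned}
\tag{12}
$$

Let $\mathcal Y$ be the set of lattice points in a large cube centered at 0. Take $k=p$, $s=1$ and the columns $(g(z),w_z-A)$ for $z\in\mathcal Y$. The rank is $n$, because the column for $z=0$ is $(0,-A)$ and $g(z)-z/2$ is bounded. For large $A$ and every $z\in\mathcal Y$, the inequality

$$w\ge w_z-A+\{z-g(z)\}'\{u-g(z)\}$$

holds for all $(u,w)\in K$. It holds at the columns by (12), at their negatives because $A$ is large, and hence on their convex hull. Adding $\frac12\|z-u\|_2^2$ to both sides shows that $g_K(z)=g(z)$ on $\mathcal Y$.

Since $\|g_K(z)\|_2\le\|z\|_2$, we may let $\mathcal Y$ increase to $\mathbb Z^N$ by dominated convergence. Thus Lemma 3 applies to $\Theta(x)=\sigma^{-2}E\{\varepsilon'g(x+\varepsilon)\}$ for priors on $(\mathbb Z-x_0)^N$.

Fix $x_i=-x_0$ for $i>m$. Independence of the two blocks of errors gives

$$\Theta(x)=\frac N2+\frac{(N-m)E\varepsilon_1^+}{30\sigma^2n^{1/4}}\ \mathrm{Im}\Big\{\varphi(n^{-1/2})^m\exp\Big(\sqrt{-1}\,n^{-1/2}\sum_{i\le m}x_i\Big)\Big\}.$$

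For $i\le m$, let the $x_i+x_0$ be i.i.d. uniform on $\{1,\dots,L\}$. As $L\to\infty$, the conditional law of $(\varepsilon_1,\dots,\varepsilon_m)$ given $z$ tends to $F^{\otimes m}$ in total variation, in probability. Writing $x_i=z_i-\varepsilon_i$, we obtain

$$R_n^2\ge cn^{3/2}\,|\varphi(n^{-1/2})|^{2m}\ \inf_{a\in\mathbb R}\mathrm{Var}\Big\{\sin\Big(a-n^{-1/2}\sum_{i\le m}\varepsilon_i\Big)\Big\}.$$

As $n\to\infty$, $|\varphi(n^{-1/2})|^{2m}\to e^{-\sigma^2/2}$. By the central limit theorem, the variance converges uniformly in $a$ to $\mathrm{Var}\{\sin(a-Z)\}$, where $Z\sim N(0,\sigma^2/2)$. This limit has a positive minimum over $a$, so $R_n\ge cn^{3/4}$ for large $n$.

The remaining values of $n$ are covered by Theorem 2(i). Its designs are also LASSO designs if each column is used once and $k=p$ is replaced by a design listing the vertices of $K$ as columns, since every centrally symmetric polytope is the image of an $\ell_1$ ball. □

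### Proof of Theorem 4(ii)

Suppose that $|\varepsilon_1|\le b$, and let $\nu$ solve $F*\nu=F^*$. Put $\alpha=n^{-1/2}$. Let the $\xi_i$ be i.i.d. and independent of $\varepsilon$, equal to 0 with probability $1-\alpha$ and otherwise uniform on $[-2b,2b]$. The estimator is

$$T(y)=E_\xi D_\nu(y+\xi).$$

Put $f=E_\xi\{\Pi(y+\xi)-\Pi(\mu+\xi)\}$, and define

$$A_i=E_\xi\int H_{ii}(y+\xi+ue_i)\,\nu(du),\qquad S_i=\sigma^{-2}\varepsilon_if_i .$$

As in the proof of Theorem 1, $E_iA_i=E_iS_i$, so the last term of (9) vanishes. Moreover,

$$\Big|E\sum_iS_i-\mathrm{df}\Big|\le\sigma^{-2}E\|\varepsilon\|_2\|\xi\|_2\le Cn\sqrt\alpha=Cn^{3/4}.$$

It remains to bound the first three terms of (9) in $L^2$.

*First term.* We use the standard smoothing property of noise operators (O'Donnell 2014). The joint law of $(\varepsilon_1,\varepsilon_1+\xi_1)$ dominates $\alpha/2$ times the product of $F$ and the uniform law on $[-b,b]$. Let $g=g(\varepsilon_1+\xi_1)$ be centered and square-integrable, and put $\bar g=E(g\mid\varepsilon_1)$. Then

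$$Eg^2-E\bar g^2=E(g-\bar g)^2\ge(\alpha/2)\,E\bar g^2 .$$

Now $A_i$ is the conditional expectation, given $\varepsilon$, of a function of $\varepsilon+\xi$ bounded by $\|\nu\|$. By tensorization, conditioning multiplies the squared norm of a Hoeffding component of order $r$ by at most $(1+\alpha/2)^{-r}$. The sum $\sum_jE(Q_jA_i)^2$ counts each component of order $r$ exactly $r$ times. Hence

$$\sum_jE(Q_jA_i)^2\le\|\nu\|^2\sup_{r\ge1}r(1+\alpha/2)^{-r}\le2\|\nu\|^2/\alpha .$$

By Lemma 2, the first term has $L^2$ norm at most $C\sqrt{n/\alpha}=Cn^{3/4}$.

*Second term.* The map $\varepsilon\mapsto f$ is 1-Lipschitz and vanishes at 0. Resampling $\varepsilon_j$ therefore changes the vector $(S_i)_i$ by at most $C(1+|f_j|)$ in Euclidean norm. Thus $\sum_{i,j}E(Q_jS_i)^2\le Cn$, and Lemma 2 gives the bound $C\sqrt n$.

*Third term.* The function $S=\sum_iS_i$ is $C\sqrt n$-Lipschitz on $[-b,b]^n$. With $d_H$ denoting Hamming distance, it follows that $|S(\varepsilon)-S(\tilde\varepsilon)|\le C\{n\,d_H(\varepsilon,\tilde\varepsilon)\}^{1/2}$. Define

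$$S_0(\varepsilon)=\min_{\tilde\varepsilon}\{S(\tilde\varepsilon)+n^{1/4}d_H(\varepsilon,\tilde\varepsilon)\},$$

where the minimum is over the support of $\varepsilon$. Then

$$0\le S-S_0\le\sup_{r\ge0}(C\sqrt{nr}-n^{1/4}r)\le Cn^{3/4}.$$

Changing one coordinate changes $S_0$ by at most $n^{1/4}$, so the Efron–Stein inequality gives $\mathrm{Var}\,S_0\le n^{3/2}$. Hence $\mathrm{Var}\,S\le Cn^{3/2}$.

Combining these bounds gives $R_n\le Cn^{3/4}$, and part (i) gives the matching lower bound. □
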